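# A short proof of the minimax rate in the Spektor–Lord–Willis problem with a minimal detection radius

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G05, 45Q05

*Keywords:* Spektor–Lord–Willis problem; Poisson inverse problem; Minimax risk; Wavelet thresholding; Adaptive estimator

**Abstract.** Sphere radii in a fixed interval $[\varepsilon,1]$, $0<\varepsilon<1/2$, are observed through linear sections. We give a short proof of Ćmiel's theorem that the minimax squared $L^2$ risk over a Besov ball $B_{\sigma pq}(M)$ is of order $n^{-2\sigma/(2\sigma+3)}$. The proof covers all $1\le p,q\le\infty$ and $\sigma>3(1/p-1/2)_+$, so the original assumption $\sigma>1/p$ is dropped. No Gaussian approximation and no Gaussian minimax theory are used. The same computation shows that hard thresholding of boundary-corrected wavelet coefficients is adaptive to within a logarithmic factor, given $M$ and an upper bound on $\sigma$. Without the boundary correction, this adaptive bound fails for $\sigma>3$.

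## 1. Introduction

Consider an opaque medium containing spheres whose centers form a homogeneous Poisson process and whose radii are independent marks in $[0,1]$. Let $f$ be the density of the radii, multiplied by the mean number of centers per unit volume. A line through the medium meets the spheres in segments. These give a Poisson process $\Pi_n$ on $[0,1]$ with intensity $ng$, where $n$ is the size of the experiment and

$$g(u)=2u\int_u^1 f(x)\,dx \tag{1}$$

(see [1]). The recovery of $f$ from $\Pi_n$ is the Spektor–Lord–Willis problem, named after [2,3]. Spline sieves were applied to it in [1] and spectral estimators in [4]. Ćmiel [5] found the exact minimax rate over Besov balls when the radii exceed a fixed detection level $\varepsilon>0$, and proposed an adaptive estimator. The problem without a detection level is studied in [6] and is not treated here. For other Poisson inverse problems, see [7,8].

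The proofs in [5] follow Cavalier and Koo [8]. After a wavelet–vaguelette decomposition [9] is constructed, the empirical coefficients are coupled with Gaussian variables. A comparison lemma from [10] equalizes the variances, and the rate is then taken from the Gaussian minimax theory in [9]. Adaptation has a separate proof, which splits the error into four parts and uses a modulus of continuity computed in [11].

We replace both arguments by one risk bound, Proposition 2. Its proof consists of the exponential formula for a Poisson process, a pointwise inequality for thresholding, and geometric series. One choice of thresholds gives the minimax rate and another gives adaptation. Apart from Campbell's theorem and the Hellinger affinity of two Poisson processes, we quote only standard properties of wavelet bases. The results hold for fixed $\varepsilon\in(0,1/2)$, $1\le p,q\le\infty$ and $\sigma>3(1/p-1/2)_+$, which includes the whole range in [5].

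The individual devices are known. Thresholds growing like the square root of the distance from a critical level, and their direct analysis by an inequality such as Lemma 2, are due to Delyon and Juditsky [12]; see also [13, Remark 2.6]. Exponential bounds for thresholded Poisson coefficients appear in [8,14]. Our functions $\gamma_{jk}$ are the vaguelettes of [5] with a boundary term added, and our lower bound is Assouad's argument, essentially as in [5]. The condition on $\sigma$ describes the dense regime of the corresponding Gaussian model [9,15]. What we add is the reduction of both theorems of [5] to one elementary bound, the removal of the condition $\sigma>1/p$, and the treatment of the endpoints.

The last point affects one statement. Functions in the class may jump at $\varepsilon$ and at $1$, so we use wavelets on the interval. The minimax theorem is proved as stated in [5]. The adaptive theorem is proved with the thresholds of [5] but with this basis. Section 4 shows that the original estimator satisfies the adaptive bound when the zero extension of $f$ lies in the Besov ball, and that it does not satisfy it on the whole class when $\sigma>3$.

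In what follows $I=[\varepsilon,1]$, and $\|\cdot\|$ is the norm of $L^2(I)$. The letters $C,c$ denote positive constants that do not depend on $n$, on $f$ or on the wavelet indices. All risk bounds are for sufficiently large $n$.

## 2. Wavelets on the interval and empirical coefficients

Fix $r>0$, which will be an upper bound on the smoothness. We use the boundary-corrected wavelets of Cohen, Daubechies and Vial ([16, Sec. 4]; see also [17, Sec. 4.3.5]), of regularity greater than $\max(r,1)$, moved to $I$ by an affine change of variable. They form an orthonormal basis $\{e_{jk}: j\ge0,\ k\in K_j\}$ of $L^2(I)$. The scaling functions are counted with the coarsest level of wavelets, and $K_j$ is empty below that level. Each $e_{jk}$ is continuously differentiable on $I$ and vanishes outside an interval of length $C2^{-j}$, and

$$|K_j|\le C2^j,\qquad \|e_{jk}\|_\infty\le C2^{j/2},\qquad \|e_{jk}'\|_\infty\le C2^{3j/2}. \tag{2}$$

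Let $f\ge0$ be integrable and vanish outside $I$, and put $\theta_{jk}=\int_I fe_{jk}$. Define

$$\gamma_{jk}(u)=\begin{cases}e_{jk}(\varepsilon)/\varepsilon^2,&0\le u<\varepsilon,\\ e_{jk}'(u)/(2u),&\varepsilon\le u\le1,\end{cases}\qquad\qquad \hat\theta_{jk}=\frac1n\sum_{U\in\Pi_n}\gamma_{jk}(U).$$

Then $\int_0^x2u\gamma_{jk}(u)\,du=e_{jk}(x)$ for $x\in I$. Fubini's theorem in (1), and the bounds (2), give

$$\int_0^1\gamma_{jk}\,g=\theta_{jk},\qquad \|\gamma_{jk}\|_\infty\le C2^{3j/2},\qquad \int_0^1\gamma_{jk}^2\le C4^j. \tag{3}$$

Campbell's theorem [18, Sec. 3.2] states that, for bounded measurable $z$,

$$\mathbf E\sum_{U\in\Pi_n}z(U)=n\int_0^1zg,\qquad \log\mathbf E\exp\sum_{U\in\Pi_n}z(U)=n\int_0^1(e^z-1)g. \tag{4}$$

In particular, $\hat\theta_{jk}$ is unbiased for $\theta_{jk}$.

## 3. The minimax risk

Let $\phi,\psi\in C^2$ be orthonormal father and mother wavelets on $\mathbb R$, supported in $[0,N]$, and write $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, and similarly for $\phi$. We take them regular enough to characterize the Besov spaces of smoothness $0<\sigma<r$ (see [19, Ch. 9]). The Besov ball $B_{\sigma pq}(M)$ consists of the functions $\sum_k\alpha_k\phi_{0k}+\sum_{j\ge0}\sum_k\beta_{jk}\psi_{jk}$ such that

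$$\|\alpha\|_{\ell_p}+\Big\|\big(2^{j(\sigma+1/2-1/p)}\|\beta_{j\cdot}\|_{\ell_p}\big)_{j\ge0}\Big\|_{\ell_q}\le M .$$

Passing to another starting level, or to any equivalent norm, changes only the constants below. As in [5], the class to be estimated is

$$\mathcal F=\mathcal F_{\sigma pq}(M,I)=\{f\mathbb 1_I:\ f\in B_{\sigma pq}(M),\ f\ge0\text{ on }I\}.$$

The standard characterization of Besov spaces on an interval [17, Sec. 4.3.5] gives, for $0<\sigma<r$ and $f\in\mathcal F$,

$$\|\theta_{j\cdot}\|_{\ell_p}\le C2^{-j(\sigma+1/2-1/p)}. \tag{5}$$

**Theorem 1.** *Let $0<\varepsilon<1/2$, $M>0$, $1\le p,q\le\infty$ and $\sigma>3(1/p-1/2)_+$. Then*

$$\inf_{\hat f_n}\ \sup_{f\in\mathcal F}\ \mathbf E_f\|\hat f_n-f\|^2\asymp n^{-\frac{2\sigma}{2\sigma+3}},$$

*where the infimum is over all estimators based on $\Pi_n$.*

Theorem 1 of [5] is the case in which also $\sigma>1/p$. We take $r>\sigma$ and prove the two bounds in turn.

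### 3.1. The lower bound

**Proposition 1.** *Under the assumptions of Theorem 1, every estimator satisfies $\sup_{f\in\mathcal F}\mathbf E_f\|\hat f_n-f\|^2\ge cn^{-2\sigma/(2\sigma+3)}$.*

**Proof.** Choose $a>0$ such that some smooth compactly supported function equal to $a$ on $[0,1]$ lies in $B_{\sigma pq}(M/2)$. Define $j$ by $2^j\le n^{1/(2\sigma+3)}<2^{j+1}$. Let $\mathcal K$ be the set of $k$ for which $\operatorname{supp}\psi_{jk}\subset[1/2,3/4]$, so that $2^{j-3}\le|\mathcal K|\le2^j$ for large $n$. For $\omega\in\{0,1\}^{\mathcal K}$ put

$$f_\omega=a\mathbb 1_I+\eta\sum_{k\in\mathcal K}\omega_k\psi_{jk},\qquad \eta=b\,2^{-j(\sigma+1/2)},\qquad b=\min\Big\{\frac M2,\frac a{2N\|\psi\|_\infty}\Big\}.$$

The perturbation has Besov norm at most $M/2$ and supremum norm at most $a/2$. Hence $f_\omega\in\mathcal F$, and its image $g_\omega$ under (1) is at least $a/8$ on $[1/2,3/4]$.

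Suppose that $\omega,\omega'$ differ only at $k$, with $\omega_k=0$. Since $\int\psi=0$, the difference $g_{\omega'}-g_\omega$ vanishes outside $\operatorname{supp}\psi_{jk}$. It is bounded by $C\eta2^{-j/2}$. The Hellinger affinity of the two Poisson laws [20, Ch. 3.2] therefore satisfies

$$\int\sqrt{dP_\omega\,dP_{\omega'}}=\exp\Big(-\frac n2\int_0^1\big(\sqrt{g_\omega}-\sqrt{g_{\omega'}}\big)^2\Big)\ge\exp(-Cn\eta^24^{-j})\ge c.$$

Let $Z_k=\int_I\hat f_n\psi_{jk}$. Integrating $\eta\le|Z_k|+|Z_k-\eta|$ against $\sqrt{dP_\omega\,dP_{\omega'}}$ and using the Cauchy–Schwarz inequality, we get

$$\mathbf E_\omega Z_k^2+\mathbf E_{\omega'}(Z_k-\eta)^2\ge c\eta^2 .$$

By Bessel's inequality, $\|\hat f_n-f_\omega\|^2\ge\sum_{k\in\mathcal K}(Z_k-\eta\omega_k)^2$. The average of the risk over $\omega$ is thus at least $c|\mathcal K|\eta^2\ge c4^{-j\sigma}\ge cn^{-2\sigma/(2\sigma+3)}$. □

### 3.2. The upper bound

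Let $\delta(y,\lambda)=y\mathbb 1\{|y|>\lambda\}$, and fix integers $J=J(n)$ with $2^J\asymp n/\log n$. For a constant $T$ and numbers $t_j\ge0$, define

$$\hat f_n=\sum_{j\le J}\sum_{k\in K_j}\delta(\hat\theta_{jk},\lambda_j)\,e_{jk},\qquad \lambda_j=T\,t_j\,\frac{2^j}{\sqrt n}. \tag{6}$$

**Proposition 2.** *Let $0<\varepsilon<1/2$ and $M,r>0$. There is a constant $T_0$, not depending on $\sigma,p,q$, with the following property. Let $T\ge T_0$, $1\le p,q\le\infty$ and $3(1/p-1/2)_+<\sigma<r$. For $1\le w\le\log_2n$, define the integer $h$ by $2^h\le(n/w)^{1/(2\sigma+3)}<2^{h+1}$. If*

$$(j-h)_+\le t_j^2\le w+(j-h)_+\qquad\text{for all }j\ge0, \tag{7}$$

*then, with $C$ independent of $w$ and $(t_j)$,*

$$\sup_{f\in\mathcal F}\mathbf E_f\|\hat f_n-f\|^2\le C\Big(\frac wn\Big)^{\frac{2\sigma}{2\sigma+3}}.$$

The choice $w=1$, $t_j^2=(j-h)_+$ gives the upper bound in Theorem 1.

We first note that, under these assumptions,

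$$\|g\|_\infty\le2\int_If\le C_0M, \tag{8}$$

where $C_0$ depends only on $\phi$ and $\psi$. Indeed, on $I$ the function $f$ agrees with an element of $B_{\sigma pq}(M)$, whose coefficients are at most $M$ in absolute value because $\sigma+1/2-1/p>0$. Integrate its expansion over $I$. At most $N+1$ scaling functions contribute. At level $j$, only the at most $2N$ wavelets that straddle an endpoint contribute, each by at most $M2^{-j/2}\|\psi\|_{L^1}$. Summing gives (8).

**Lemma 1.** *Let $\xi_{jk}=\hat\theta_{jk}-\theta_{jk}$. There is a constant $T_0$, not depending on $\sigma,p,q$, such that for $T\ge T_0$, $f\in\mathcal F$, $j\le J$ and $0\le t\le\sqrt{2\log_2n}$,*

$$\mathbf E\Big[\xi_{jk}^2\,\mathbb 1\Big\{|\xi_{jk}|>\frac{Tt\,2^j}{2\sqrt n}\Big\}\Big]\le C\,\frac{4^j}n\,e^{-3t^2}.$$

**Proof.** Put $X=\sqrt n\,2^{-j}\xi_{jk}$, $s=\pm(t+1)$ and $z=s2^{-j}n^{-1/2}\gamma_{jk}$. By (3) and the choice of $J$, we have $\|z\|_\infty\le C(t+1)\sqrt{2^j/n}\le C$. Hence (4), (3) and (8) give

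$$\log\mathbf Ee^{sX}=n\int_0^1(e^z-1-z)g\le Cn\|g\|_\infty\int_0^1z^2\le As^2\le2A+2At^2,$$

with $A$ independent of $\sigma,p,q$. Since $x^2\le2e^{|x|}$ and $\mathbb 1\{|x|>Tt/2\}\le e^{t|x|-Tt^2/2}$,

$$\mathbf E\big[X^2\mathbb 1\{|X|>Tt/2\}\big]\le2e^{-Tt^2/2}\,\mathbf Ee^{(t+1)|X|}\le4e^{2A}e^{(2A-T/2)t^2}.$$

Take $T_0=4A+6$. □

**Lemma 2.** *For real $\theta,\xi$ and $\lambda\ge0$,*

$$\big(\delta(\theta+\xi,\lambda)-\theta\big)^2\le9\min(\theta^2,\lambda^2)+9\xi^2\mathbb 1\{|\xi|>\lambda/2\}.$$

**Proof.** The absolute error never exceeds $\lambda+|\xi|$. This is at most $3|\xi|$ if $|\xi|>\lambda/2$, and at most $3\min(|\theta|,\lambda)$ if $|\xi|\le\lambda/2<|\theta|$. In the remaining case $|\theta|,|\xi|\le\lambda/2$, so the estimate is zero and the error is $|\theta|=\min(|\theta|,\lambda)$. □

**Proof of Proposition 2.** If $p>2$, then Hölder's inequality and $|K_j|\le C2^j$ show that (5) also holds with $p=2$. So we may assume $p\le2$. By (5), $f\in L^2(I)$ and $|\theta_{jk}|\le C$. Write $R=(w/n)^{2\sigma/(2\sigma+3)}$. The definition of $h$ gives

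$$w8^h/n\le R,\qquad 4^{-h\sigma}\le4^\sigma R. \tag{9}$$

For $j\le J$ we have $t_j^2\le w+j\le2\log_2n$, so Lemmas 1 and 2 apply. For $j>J$ and large $n$ we have $t_j\ge1$ and $\lambda_j\ge1$, so the squared error $\theta_{jk}^2$ is at most $C\min(\theta_{jk}^2,\lambda_j^2)$. Parseval's identity and (7) now yield

$$\mathbf E_f\|\hat f_n-f\|^2\le C\sum_{j\ge0}\frac{8^j}n\,e^{-3(j-h)_+}+C\sum_{j\ge0}S_j,\qquad S_j=\sum_{k\in K_j}\min(\theta_{jk}^2,\lambda_j^2).$$

Since $e^3>8$, the first sum is at most $C8^h/n\le CR$.

For $j\le h$ we have $S_j\le C2^j\lambda_j^2\le Cw8^j/n$. These terms also add up to at most $CR$.

For $j=h+i$ with $i\ge1$, (7) and (9) give $2^j\lambda_j^2\le C(1+i)8^iR$ and $4^{-j\sigma}\le C4^{-i\sigma}R$. Using $\min(\theta^2,\lambda^2)\le\lambda^{2-p}|\theta|^p$ and (5), we obtain

$$S_j\le\lambda_j^{2-p}\|\theta_{j\cdot}\|_{\ell_p}^p\le C\big(2^j\lambda_j^2\big)^{1-p/2}\big(4^{-j\sigma}\big)^{p/2}\le CR\,(1+i)\,2^{-ip\,[\sigma-3(1/p-1/2)]}.$$

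The bracket is positive by assumption, so the sum over $i$ is at most $CR$. This proves Proposition 2, and with it Theorem 1. □

## 4. The adaptive estimator

Choose integers $j_3=j_3(n)$ with $2^{j_3}\asymp n^{1/(2r+3)}$, fix $T\ge T_0$, and define

$$\tilde f_n=\sum_{j<j_3}\sum_{k\in K_j}\hat\theta_{jk}e_{jk}+\sum_{j=j_3}^J\sum_{k\in K_j}\delta\big(\hat\theta_{jk},\,T2^j\sqrt{j/n}\big)\,e_{jk}.$$

The levels and thresholds are those of [5, (24)]. The estimator depends on $\varepsilon$, $r$ and, through $T$, on $M$. It does not depend on $\sigma,p,q$.

**Theorem 2.** *Let $0<\varepsilon<1/2$, $M>0$, $1\le p,q\le\infty$ and $3(1/p-1/2)_+<\sigma<r$. Then*

$$\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f_n-f\|^2\le C\Big(\frac{\log n}n\Big)^{\frac{2\sigma}{2\sigma+3}}.$$

**Proof.** This is the estimator (6) with $t_j^2=j\mathbb 1\{j\ge j_3\}$. Take $w=\log_2n$. Since $\sigma<r$, we have $j_3\le h\le w$ for large $n$. Hence (7) holds and Proposition 2 applies. □

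The rest of this section, which is not needed for Theorems 1 and 2, explains the change of basis. The estimator of [5] is

$$\bar f_n=\sum_k\hat\alpha_k\phi_{j_3k}+\sum_{j=j_3}^J\sum_k\delta(\hat\beta_{jk},\lambda_j)\psi_{jk},\qquad\lambda_j=T2^j\sqrt{j/n}.$$

The sums run over the functions whose supports meet $I$. Here $\hat\beta_{jk}=n^{-1}\sum_{U\in\Pi_n}\psi_{jk}'(U)/(2U)$, and $\hat\alpha_k$ is defined in the same way from $\phi_{j_3k}$. For large $n$ these supports lie in $[\varepsilon/2,\infty)$. So (3) and Lemma 1 hold for these statistics, with $\theta_{jk}$ replaced by $\beta_{jk}=\int_If\psi_{jk}$ and by $\int_If\phi_{j_3k}$, respectively.

If $f$ itself, extended by zero, belongs to $B_{\sigma pq}(M)$, then the $\beta_{jk}$ satisfy (5). The scaling coefficients contribute at most $C8^{j_3}/n$ to the risk, and the proof of Proposition 2 handles the levels $j\ge j_3$. For such $f$ and large $T$, the bound of Theorem 2 therefore holds for $\bar f_n$ as well.

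The argument in [5] uses the decay (5) for the $\beta_{jk}$ on the whole class $\mathcal F$. A jump at an endpoint destroys this decay, with the following consequence.

**Proposition 3.** *Let $r>3/2$ and $T>0$. If $a>0$ is small enough, then for $f=a\mathbb 1_I$,*

$$\mathbf E_f\|\bar f_n-f\|^2\ge c\,(\log n/n)^{2/3}.$$

Since $a\mathbb 1_I\in\mathcal F$ for small $a$, the bound of Theorem 2 fails for $\bar f_n$ whenever $3<\sigma<r$.

**Proof.** For small $a$, the conclusion of Lemma 1 holds for $\xi_{jk}=\hat\beta_{jk}-\beta_{jk}$ with the given $T$. To see this, repeat its proof with $s=\pm(\tau+1)$, where $\tau=8t/T$, and bound the indicator by $e^{\tau|x|-4t^2}$. Now $A\le C_Ta$, so $2A\tau^2\le t^2$ when $a$ is small.

At each level at most $2N$ of the $\beta_{jk}$ are nonzero, and $|\beta_{jk}|\le b2^{-j/2}$ with $b=a\|\psi\|_{L^1}$. There is an integer $i$ with $\int_{-\infty}^i\psi\ne0$. Otherwise $\mathbb 1_{[0,1]}$ would be orthogonal to all $\psi_{jk}$ with $j\ge0$, and hence a finite combination of the continuous functions $\phi_{0k}$. Taking $k=2^j-i$ shows that $\sum_k\beta_{jk}^2\ge c2^{-j}$ for large $j$.

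Let $m$ be the least level with $\lambda_m\ge2b2^{-m/2}$. Then $m8^m\asymp n$, and $j_3\le m\le J$ for large $n$. Put $\Omega_{jk}=\{|\hat\beta_{jk}|>\lambda_j\}$. Since $f$ vanishes outside $I$ and the $\hat\alpha_k$ are unbiased, Parseval's identity on $\mathbb R$ gives

$$D:=\mathbf E\int_I(f-\bar f_n)f\ \ge\ \sum_{j=j_3}^J\sum_k\Big(\beta_{jk}^2\,P(\Omega_{jk}^c)-\beta_{jk}\,\mathbf E[\xi_{jk}\mathbb 1_{\Omega_{jk}}]\Big).$$

For $j<m$, Lemma 1 with $t=0$ gives $|\mathbf E[\xi_{jk}\mathbb 1_{\Omega_{jk}}]|\le C2^j/\sqrt n$. For $j\ge m$ we have $\Omega_{jk}\subset\{|\xi_{jk}|>\lambda_j/2\}$, and Lemma 1 with $t=\sqrt j$ improves this bound to $C/\sqrt n$. The second terms thus total at most $C2^{m/2}/\sqrt n=o(2^{-m})$ in absolute value.

Chebyshev's inequality gives $P(\Omega_{mk})\le C/m$, so the first terms at level $m$ alone total at least $c2^{-m}$. Hence $D\ge c2^{-m}$. By the Cauchy–Schwarz inequality,

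$$\mathbf E_f\|\bar f_n-f\|^2\ge D^2/\|f\|^2\ge c4^{-m}\ge c(\log n/n)^{2/3}.\qquad\square$$
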